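# The smoothed size of the efficient set in pseudolinear vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a function with $s$ components, pseudolinear with respect to an ordering cone, on a polyhedron whose data carry Gaussian noise of standard deviation $\sigma$. The Jacobian is assumed bounded and uniformly far from stationarity. We count the faces carrying a weakly efficient point in a bounded region, at a fixed distance from the boundary of the domain. For fixed $s$, their expected number is at most $\sigma^{-3(s-1)/2}$ times a polynomial in the numbers of variables and constraints. For the Paretian cone this exponent is optimal. Linear objectives have a smaller exponent, and for $s=2$ general smooth objectives have a larger one.

**Key Words** Pseudolinearity, efficient points, ordering cones, smoothed analysis.

**AMS subject classifications** 90C29, 26B25, 68Q87

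## 1 Introduction

Pseudolinear functions share with linear ones the properties on which the simplex method rests. Chew and Choo [5] studied efficiency when every objective is pseudolinear. Cambini and Martein [4], motivated by simplex-like methods, defined pseudolinearity of a vector function with respect to a cone. In the vector case such methods work through the faces of the feasible polyhedron that carry efficient points (see [9] for linear fractional objectives). We ask how many such faces there are, and whether pseudolinear problems resemble linear ones in this respect too.

In the worst case the number is exponential already for two linear objectives [13]. We therefore use the smoothed analysis of Spielman and Teng [16], in which arbitrary constraint data are perturbed by Gaussian noise of size $\sigma$.

For two linear objectives, the efficient vertices appear on a planar projection of the polyhedron. In models close to ours, the bound on the size of this projection was reduced from order $\sigma^{-6}$ [16] to $\sigma^{-2}$ [6] and $\sigma^{-3/2}$ [7]. The order is $\sigma^{-1/2}$ when one objective is itself random [1]. For more linear objectives, see the average case results of [10] and the smoothed bounds for binary problems in [3, 12, 15]. We know of no published bound for pseudolinear objectives.

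Our main result concerns both classes of pseudolinear functions defined in [4], for every closed convex pointed cone with nonempty interior. It needs assumptions (A1) and (A2) of Section 2. These say that points are counted in a bounded set away from the boundary of the domain, and that the Jacobian is bounded and uniformly nonstationary. With $n$ variables and $m$ constraints, the expected number of faces carrying a weakly efficient point is then

$$O\big((n^8m^3\sigma^{-3/2})^{s-1}\big)$$

(Theorem 4.1). Neither a rank condition nor a second derivative is required.

For the Paretian cone, the exponent $3(s-1)/2$ is attained up to logarithmic factors (Theorem 5.1). Under the same assumptions, linear objectives have exponent at most $s-1$, while two smooth objectives can reach exponent $2$. In this sense pseudolinear problems lie strictly between linear and general ones.

Some ideas come from earlier work. Separating vertices by a product of multipliers and slacks is taken from [1, 7]. Dividing the objective space into boxes is a device used in [12], and Lemma 3.1 uses Minty's parametrization [11]. The folded polyhedra of Section 5 are of the kind found in [2, 7, 8], and the objectives there are built from families of hyperplanes, as suggested in [4].

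## 2 Pseudolinear vector functions and their gradient cones

The normalized gradient of a nonconstant pseudolinear scalar function is constant on each level set [4, Theorem 2.1]. In this section we prove a quantitative vector version of this property, with constants independent of the number of variables.

We denote by $|\cdot|$ the Euclidean norm and by $B$ the closed unit ball of $\Re^n$. Let $C\subset\Re^s$, $s\ge2$, be a closed convex pointed cone with nonempty interior and positive polar $C^*$. Set $C^0=C\setminus\{0\}$ and

$$k=s-1.$$

Let $F:S\to\Re^s$ be differentiable on an open convex set $S\subset\Re^n$.

**Definition 2.1** ([4]) *The function $F$ is pseudolinear if, for $D=C^0$ or for $D=\operatorname{int}C$, the equivalence*

$$F(y)-F(x)\in\pm D\iff F'(x)(y-x)\in\pm D$$

*holds for all $x,y\in S$ and for each sign.*

For $C=\Re^s_+$, a function with pseudolinear components satisfies both versions. Apart from Theorem 2.2 and its corollary, Sections 2 to 4 assume that $F$ is pseudolinear and that the following hold.

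**(A1)** $X\subset B$ is compact and $X+\rho B\subset S$, where $0<\rho\le1$.

**(A2)** $\|F'(x)\|\le\kappa$ and $|F'(x)^T\lambda|\ge|\lambda|/\kappa$ for all $x\in S$ and $\lambda\in C^*$, where $\kappa\ge1$.

At an interior weakly efficient point we have $F'(x)^T\lambda=0$ for some $\lambda\in C^*\setminus\{0\}$ [4, Theorem 3.3]. Thus (A2) excludes such points in a quantitative way. In these sections the letter $c$, and the constants hidden in $\lesssim$ and $O(\cdot)$, depend only on $C,\kappa,\rho$.

We call $K(x)=F'(x)^TC^*$ the *gradient cone* at $x$. Either version of Definition 2.1, together with (A2), gives

$$F(y)-F(x)\in\pm\operatorname{int}C\ \Rightarrow\ \pm z^T(y-x)\ge0\quad\forall z\in K(x),\tag{2.1}$$

$$\pm z^T(y-x)>0\quad\forall z\in K(x)\setminus\{0\}\ \Rightarrow\ F(y)-F(x)\in\pm C.\tag{2.2}$$

Fix $e\in\Re^s$ such that the closed unit ball centred at $e$ lies in $\operatorname{int}C$, and set $\theta=1/(\kappa^2|e|)$.

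**Lemma 2.1** *The following properties hold:*

*i) For $x\in S$ the cone $K(x)$ is closed. There is a unit vector $d_x$ such that $F'(x)d_x\in\theta e+C$ and $z^Td_x\ge\theta|z|$ for all $z\in K(x)$.*

*ii) If $t>0$ and $y+(2t/\theta)B\subset S$, this ball contains points $y^\pm$ with $\pm(F(y^\pm)-F(y))\in te+C$.*

**Proof** i) The set $C_1=\{\lambda\in C^*:\lambda^Te=1\}$ is a compact convex base of $C^*$, and $1/|e|\le|\lambda|\le1$ on it. Hence $K(x)$ is generated by the compact convex set $F'(x)^TC_1$, whose elements have norms between $\kappa\theta$ and $\kappa$. Let $d_x$ be the direction of its element of least norm. Then $\lambda^TF'(x)d_x\ge\kappa\theta$ on $C_1$, which gives both assertions about $d_x$.

ii) Consider the pairs $(y',t')$ with $0\le t'\le t$, $|y'-y|\le2t'/\theta$ and $F(y')-F(y)\in t'e+C$. They form a nonempty compact set, so one of them has maximal $t'$. By i), for small $\alpha>0$,

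$$F(y'+\alpha d_{y'})-F(y')\in\tfrac12\alpha\theta e+C.$$

This contradicts maximality unless $t'=t$. The point $y^-$ is found in the same way. □

**Theorem 2.1** *Let $x,y\in X$ and set $\delta(x,y)=\max\{|z^T(y-x)|:z\in K(x),\ |z|=1\}$. Then:*

*i) $\delta(x,y)\lesssim|F(y)-F(x)|\lesssim\delta(x,y)$;*

*ii) $\operatorname{dist}(z,K(y))\lesssim|F(y)-F(x)|$ for every unit vector $z\in K(x)$.*

**Proof** All these quantities are at most $2\kappa$, so it suffices to prove each inequality when its right side is small.

Let $t>|F(y)-F(x)|$ with $2t/\theta\le\rho/2$, and let $z\in K(x)$ be a unit vector. Suppose that $|y'-y|\le\rho/2$ and $F(y')\in F(y)+C$. By Lemma 2.1 ii), some point within $2t/\theta$ of $y'$ has its value in $F(y)+te+C$, which is contained in $F(x)+\operatorname{int}C$. Hence (2.1) gives

$$z^T(y'-x)\ge-2t/\theta.\tag{2.3}$$

Taking $y'=y$ and repeating the argument with the opposite sign, we obtain $|z^T(y-x)|\le2t/\theta$. This proves the first inequality in i).

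Now let $u$ be a unit vector that is strictly positive on $K(y)\setminus\{0\}$. By (2.2) we may take $y'=y+\rho u/2$ in (2.3), so that $z^Tu\ge-8t/(\theta\rho)$. By adding small multiples of $d_y$, this extends to every unit $u\in K(y)^*$. Then ii) follows from

$$\operatorname{dist}(z,K(y))=\max\{-z^Tu:u\in K(y)^*,\ |u|\le1\}.$$

Finally let $t>\delta(x,y)$ with $t/\theta\le\rho$, and put $y_\pm=y\pm(t/\theta)d_x$. By (2.2), both $F(y_+)-F(x)$ and $F(x)-F(y_-)$ belong to $C$. Their sum has norm at most $2\kappa t/\theta$. Since $C$ is closed and pointed, each has norm $O(t)$. As $|F(y)-F(y_+)|\le\kappa t/\theta$, the second inequality in i) follows. □

For componentwise pseudolinear functions on a ball, only the directions of the gradients need to be controlled.

**Theorem 2.2** *Let $F_1,\dots,F_s$ be nonconstant pseudolinear scalar functions on $\{|x|<3\}$. Assume that, for $|x|<2$, every convex combination of their normalized gradients has norm at least $\vartheta>0$. After an increasing transformation of each component, $F$ is componentwise pseudolinear on $S=\{|x|<2\}$ and satisfies (A1) and (A2) with $C=\Re^s_+$, $X=B$, $\rho=1/2$ and $\kappa$ depending only on $s,\vartheta$.*

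**Proof** Let $f=F_i$ and $\nu=\nabla f/|\nabla f|$. Recall that $\nabla f$ never vanishes, that $\nu$ is constant on level sets, and that $f(y)-f(x)$ has the sign of $\nu(x)^T(y-x)$ [4, 5, 14]. Set $a=\nu(0)$ and $\psi(t)=f(ta)$. Then $\psi$ is pseudolinear with $\psi'(0)>0$, so $\psi'>0$ on $]-3,3[$.

Let $|x|<2$. The function $y\mapsto\nu(x)^T(y-x)$ has constant sign on the level set $\{y:y^Ta=0,\ |y|<3\}$. So the component of $\nu(x)$ orthogonal to $a$ has norm at most $2/3$, and $|\nu(x)^Ta|\ge\sqrt5/3$. The level set through $x$ therefore contains a point $ta$ with $|t|\le6/\sqrt5<2.7$. Hence $g=\psi^{-1}\circ f$ is defined and pseudolinear on $S$, and

$$|\nabla g(x)|=\frac{|\nabla f(x)|}{|\nabla f(ta)|\ \nu(x)^Ta}.$$

From a point $y$ of this level set, the level $f(x)+\alpha$ is reached in the direction $\nu(x)$ after a step $\alpha/|\nabla f(y)|+o(\alpha)$. Since level sets are convex, the positive function $1/|\nabla f|$ is affine on the level set through $x$. The segment $[x,ta]$ has length below $4.7$ and can be prolonged by $0.3$ at both ends within that level set. So the values of $|\nabla f|$ at its ends differ by a factor below $17$.

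We conclude that $1/17\le|\nabla g|\le23$, and (A2) follows from the assumption on the normalized gradients. □

## 3 Separated Kuhn-Tucker pairs

In order to count efficient faces, we first count well separated solutions of the first order conditions, for a fixed polyhedron subjected to a small random shear.

Let $\epsilon>0$ and $r=n^2\epsilon$, where $n\ge2$ and $r$ is below a sufficiently small constant. Divide $\Re^s$ into closed cubes of side $\epsilon$. For each cube $Q$ meeting $F(X)$, put $X_Q=X\cap F^{-1}(Q)$ and fix $x_0\in X_Q$. Set $d=d_{x_0}$, $H=d^\perp$ and $B_H=B\cap H$.

By Theorem 2.1 ii), $z^Td\ge\theta|z|/2$ whenever $x\in X_Q$ and $z\in K(x)$. Thus

$$Z(x)=\{z\in K(x):z^Td=1\}$$

is a nonempty compact convex set of dimension at most $k$, and its elements have norms between $1$ and $2/\theta$. Rescaling the vectors in Theorem 2.1 gives, for $x,y\in X_Q$ and $z\in Z(x)$,

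$$\operatorname{dist}(z,Z(y))\lesssim\max_{z'\in Z(x)}|z'^T(y-x)|\lesssim\epsilon.\tag{3.1}$$

**Definition 3.1** *A Kuhn-Tucker pair of a polyhedron $P$ over $Q$ is a pair $(x,z)$ such that $x\in P\cap X_Q$, $z\in Z(x)$ and $z^T(y-x)\ge0$ for all $y\in P$. Given $\gamma>0$, we denote by $\mathcal M_Q(P)$ the largest size of a family of such pairs in which any two distinct members satisfy*

$$(z-z')^T(x'-x)\ge\gamma.\tag{3.2}$$

To each cube we attach the random shear

$$Tx=T_Qx=x+\big(\xi^T(x-x_0)+\beta\big)d,$$

where $(\xi,\be)$ is uniformly distributed on $rB_H\times[-r,r]$. Its inverse is obtained by changing the signs of $\xi$ and $\beta$. The events considered below are projections of Borel sets, hence Lebesgue measurable.

**Lemma 3.1** *If $\gamma\le\epsilon/n$, then every polyhedron $P$ satisfies*

$$\mathbb E\,\mathcal M_Q(TP)\lesssim n^{5k/2}(\epsilon/\gamma)^{k/2}.$$

**Proof** All volumes are taken in $H$. We repeatedly use the fact that a dilation by $1+c/n$ multiplies volumes by at most $\exp(c)$.

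*Step 1. A norm adapted to the cube.* Fix $z_0\in Z(x_0)$ and set $Y(x)=Z(x)-z_0\subset H$. Let $u(x)$ be the orthogonal projection of $x-x_0$ on $H$.

Among the bases of the span of $Y(x_0)$ contained in $Y(x_0)$, choose one, $(g_i)$, of maximal volume. By Cramer's rule, $Y(x_0)\subset\Pi=\sum_i[-g_i,g_i]$. On $H$ define

$$M=\epsilon^2I+\sum_i g_ig_i^T,\qquad\|\zeta\|^2=\zeta^TM^{-1}\zeta,\qquad\|u\|_*^2=u^TMu.$$

Let $\Omega$ be the unit ball of $\|\cdot\|$. Its support function is $\|\cdot\|_*$, so $g_i\in\Omega$ and $\epsilon B_H\subset\Omega\subset\epsilon B_H+\Pi$. From (3.1) and $|u(x)|\le2$ we get

$$Y(x)\subset c\,\Omega,\qquad\|u(x)\|_*\lesssim\epsilon\qquad(x\in X_Q).\tag{3.3}$$

*Step 2. Labels.* Call $(y,p)\in P\times H$ a *supporting pair* if $y$ minimizes $(z_0+p)^Ty$ on $P$. With $\tau=n/\epsilon$, give this pair the label $w=p-\tau Mu(y)$. Two supporting pairs satisfy

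$$\|w-w'\|^2=\|p-p'\|^2+\tau^2\|u(y)-u(y')\|_*^2+2\tau(p-p')^T(y'-y).\tag{3.4}$$

The last inner product is the sum of the nonnegative numbers $(z_0+p)^T(y'-y)$ and $(z_0+p')^T(y-y')$.

If $(x,z_0+\zeta)$ is a Kuhn-Tucker pair of $TP$, then $(T^{-1}x,\zeta+\xi)$ is a supporting pair of $P$. We give the two pairs the same label. Note that $u(T^{-1}x)=u(x)$.

We may assume that some supporting pair $(y',p')$ exists, since otherwise $\mathcal M_Q(TP)=0$. Then every $w\in H$ is the label of a supporting pair $(y_w,p_w)$. Indeed, $(z_0+p')^Ty$ is bounded below on $P$, and this number together with $u(y)$ forms a system of affine coordinates. So the function

$$(z_0+w)^Ty+\tfrac\tau2\|u(y)\|_*^2$$

has compact sublevel sets in $P$. Take a minimizer $y_w$ and set $p_w=w+\tau Mu(y_w)$.

Put $h=\sqrt{\tau\gamma/2}\le1$. By (3.4), Kuhn-Tucker pairs satisfying (3.2) have labels at distance at least $2h$. Let $A_w$ be the event that $TP$ has a Kuhn-Tucker pair with label in $w+h\Omega$. Then

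$$\operatorname{vol}(h\Omega)\ \mathbb E\,\mathcal M_Q(TP)\le\int_H\Pr(A_w)\,dw.\tag{3.5}$$

*Step 3. The range of the labels.* By (3.3), $A_w$ is empty unless $w$ belongs to $W=rB_H+cn\Omega$.

By (3.1), the Hausdorff distance between $Y(x)$ and $Y(x_0)$ is at most $c_1\epsilon$ for $x\in X_Q$. Let $L$ be the largest number of points of $Y(x_0)$ with mutual Euclidean distances exceeding $2r+2c_1\epsilon$. Then every $Y(x)$ contains $L$ points with mutual distances exceeding $2r$.

The set $Y(x_0)$ is covered by $L$ balls of radius $O(r)$. Having dimension at most $k$, it is covered by $O(Ln^k)$ balls of radius $r/n$. It also contains $\frac1k\sum_i[0,g_i]$, so $O(n^k)$ of its translates cover $cn\Pi$.

Since $W\subset(r+cn\epsilon)B_H+cn\Pi$, the set $W$ is covered by $O(Ln^{2k})$ balls of radius $(1+c/n)r$. Hence

$$\operatorname{vol}W\lesssim Ln^{2k}\operatorname{vol}(rB_H).\tag{3.6}$$

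*Step 4. The probability of $A_w$.* Fix $w$, and put

$$\beta'=\beta+\xi^Tu(y_w),\qquad x_w=Ty_w=y_w+\beta'd.$$

Suppose that $A_w$ occurs through the pair $(x,z)$, with $z=z_0+\zeta$. The three terms in (3.4) give

$$\|\zeta+\xi-p_w\|\le h,\qquad\|u(x)-u(y_w)\|_*\le\frac h\tau,\qquad0\le z^T(x_w-x)\le\frac{h^2}{2\tau}.\tag{3.7}$$

In particular $|u(y_w)|\le3$, so $|\beta'|\le4r$. By (3.3) and (3.7), every $z'\in\bigcup_{x'\in X_Q}Z(x')$ satisfies

$$|z'^T(x-x_w)|\le|z^T(x-x_w)|+\|z'-z\|\,\|u(x)-u(y_w)\|_*\lesssim\epsilon h/n.\tag{3.8}$$

Now fix $\beta'$, which fixes $x_w$. Let $\Xi\subset rB_H$ be the set of those $\xi$ for which $A_w$ occurs. If $\Xi$ is nonempty, let $x_1$ be the point $x$ associated with one of its elements.

Apply (3.8) to $x_1$ and to the point $x$ associated with any $\xi\in\Xi$. By (3.1), $\zeta$ lies within Euclidean distance $O(\epsilon h/n)$ of $Y(x_1)$. Together with (3.7), this gives

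$$\Xi\subset p_w-Y(x_1)+(1+c/n)h\Omega.$$

The translates of $\Xi$ by the $L$ separated points of $Y(x_1)$ are disjoint, and they lie in

$$p_w+\big(Y(x_1)-Y(x_1)\big)+(1+c/n)h\Omega.$$

The set $Y(x_1)-Y(x_1)$ lies in $c\,\Omega$ and has dimension at most $k$. It is therefore covered by $O((n/h)^k)$ translates of $(h/n)\Omega$. Hence $L\operatorname{vol}\Xi\lesssim(n/h)^k\operatorname{vol}(h\Omega)$.

The change of variables $(\xi,\beta)\mapsto(\xi,\beta')$ preserves volume. Integrating over $|\beta'|\le4r$, we obtain

$$\Pr(A_w)\lesssim\frac{(n/h)^k\operatorname{vol}(h\Omega)}{L\operatorname{vol}(rB_H)}.$$

With (3.5) and (3.6), this gives $\mathbb E\,\mathcal M_Q(TP)\lesssim n^{3k}h^{-k}$, which is the stated bound. □

**Lemma 3.2** *For a fixed polyhedron $P$, there are $O(n^2\epsilon^{-k})$ cubes $Q$ such that $\mathcal M_Q(T_QP)>0$ for some value of $(\xi,\beta)$.*

**Proof** For each such cube choose a shear and a Kuhn-Tucker pair. Consider two of these choices, $(T,x,z)$ and $(T',x',z')$, and put $\hat z=z/|z|$.

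The shears and their inverses move points of $2B$ by at most $4r$. So $TT'^{-1}x'\in TP$ lies within $8r$ of $x'$, and $\hat z^T(x'-x)\ge-8r$. The point $y=x'+9r\hat z$ belongs to $S$ and satisfies $\hat z^T(y-x)>0$. By (2.1), $F(x)-F(y)\notin\operatorname{int}C$. Since $|F(y)-F(x')|\le9\kappa r$, it follows that

$$F(x)-F(x')\notin9\kappa re+C.\tag{3.9}$$

The set $F(X)$ has diameter at most $2\kappa$. Cover it by $O(\epsilon^{-k})$ cylinders parallel to $e$, with cross sections of diameter $\epsilon$. Two chosen values in one cylinder differ by $\alpha e+v$ with $|v|\le\epsilon$, and (3.9) forces $|\alpha|<9\kappa r+\epsilon$. So each cylinder accounts for $O(r/\epsilon)=O(n^2)$ cubes. □

## 4 The size of the efficient set

Let $m\ge n\ge2$ and $0<\sigma\le1$. Consider the problem

$$\min F(x),\quad x\in P\cap S,\qquad P=\{x\in\Re^n:a_i^Tx\ge b_i,\ i=1,\dots,m\}.$$

The rows $\omega_i=(a_i,b_i)$ are independent Gaussian vectors with covariance $\sigma^2I$ and arbitrary means $\bar\omega_i$ of norm at most $1$. The function $F$ and the set $X$ are fixed before the perturbation.

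A feasible point $x$ is *efficient* if no feasible $y$ satisfies $F(y)\in F(x)-C^0$. It is *weakly efficient* if no feasible $y$ satisfies $F(y)\in F(x)-\operatorname{int}C$.

**Definition 4.1** *We denote by $\mathcal N$ the number of faces of $P$ whose relative interior contains a weakly efficient point belonging to $X$.*

When $P\subset X$, the whole weakly efficient set is taken into account. Some restriction of the domain is natural, since a scalar function that is pseudolinear on all of $\Re^n$ has parallel level sets [4, Theorem 2.2].

Set $N=m(n+1)$, regard the data $\omega$ as a point of $\Re^N$, and put $U_R=\{\omega:|\omega-\bar\omega|\le R\sigma\sqrt N\}$. Gaussian concentration gives $\Pr(\omega\notin U_3)\le\exp(-2N)$.

**Lemma 4.1** *Let $E\subset U_R$ be measurable, with $R\le4$. Let $\Psi$ be an affine map with $|\det\Psi|\ge1$ that moves each point of $E$ by at most $\sigma/\sqrt N$. Then $\Psi(E)\subset U_{R+1}$ and $\Pr(E)\le100\Pr(\Psi(E))$.*

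**Proof** The inclusion is immediate. On $E$, applying $\Psi$ increases $|\omega-\bar\omega|^2/(2\sigma^2)$ by at most $R+1/2$, and $\exp(4.5)<100$. The result follows by a change of variables. □

**Theorem 4.1** *Let $F$ be pseudolinear and let (A1) and (A2) hold. Then*

$$\mathbb E\,\mathcal N\le c\,\big(n^8m^3\sigma^{-3/2}\big)^{s-1},$$

*where $c$ depends only on $C$, $\kappa$ and $\rho$.*

**Proof** Multiply all the data by $c_2/\sqrt N$, where $c_2\le1/5$ is a small constant. This leaves $P$ unchanged and replaces $\sigma$ by $\sigma_1=c_2\sigma/\sqrt N$. We use the sets $U_R$ and Lemma 4.1 for the new data. On $U_5$ all rows have norm at most $2$. Set

$$r=\frac{\sigma_1}{6N},\qquad\epsilon=\frac r{n^2},\qquad\gamma=\frac{r^2}{4m}.$$

Then $\gamma\le\epsilon/n$, and $r$ is as small as Section 3 requires. A map that moves each row by at most $6r$ moves $\omega$ by at most $\sigma_1/\sqrt N$.

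*Step 1. From faces to separated pairs.* If $x$ is weakly efficient, the convex set $F'(x)(P-x)$ does not meet $-\operatorname{int}C$. By separation, (A2) and Farkas' lemma, some unit vector $z\in K(x)$ is a nonnegative combination of the vectors $a_i$ active at $x$.

For a nonempty set $I\subset\{1,\dots,m\}$, define two events.

- $E_I$: there are $x\in P\cap X$ with active set $I$ and a unit vector $z=\sum_{i\in I}\mu_ia_i\in K(x)$ with all $\mu_i\ge0$.
- $G_I$: in addition, these can be chosen with $\mu_i\ge r/(4m)$ for $i\in I$ and $a_j^Tx-b_j\ge r$ for $j\notin I$.

Distinct faces have distinct active sets, so $\mathcal N$ is at most the number of events $E_I$ that occur.

Let $\omega_I$ be the average of the rows indexed by $I$, and define $\Psi$ by

$$\omega_i'=\omega_i+r(\omega_i-\omega_I)\quad(i\in I),\qquad\omega_j'=(a_j,b_j-r)\quad(j\notin I).$$

Its determinant is $(1+r)^{(|I|-1)(n+1)}\ge1$, and on $U_3$ it moves each row by at most $4r$.

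Let $\omega\in E_I\cap U_3$. After the change, the constraints in $I$ remain active at $x$ and the others have slack at least $r$. Moreover,

$$z=\sum_{i\in I}\frac{\mu_i+r\bar\mu}{1+r}\,a_i',\qquad\bar\mu=\frac1{|I|}\sum_{i\in I}\mu_i\ge\frac1{2m}.$$

Thus $\Psi(E_I\cap U_3)\subset G_I\cap U_4$. Since $2^m\exp(-2N)\le1$, Lemma 4.1 gives

$$\mathbb E\,\mathcal N\le1+100\sum_I\Pr(G_I\cap U_4).\tag{4.1}$$

Suppose that $G_I$ and $G_{I'}$ occur through $(x,z)$ and $(x',z')$. Then

$$z^T(x'-x)=\sum_{i\in I}\mu_i(a_i^Tx'-b_i)\ge\gamma\,|I\setminus I'|,$$

and symmetrically for $z'^T(x-x')$. If $x,x'\in X_Q$, rescaling $z,z'$ into $Z(x),Z(x')$ multiplies them by numbers at least $1$. So (3.2) holds whenever $I\ne I'$. Therefore at most $\sum_Q\mathcal M_Q(P)$ of the events $G_I$ occur.

*Step 2. Introducing the shear.* Fix $Q,\xi,\beta$. The polyhedron $T^{-1}P$ has rows

$$\big(a_i+(a_i^Td)\xi,\ \ b_i-(a_i^Td)(\beta-\xi^Tx_0)\big).$$

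This is a linear map of the data, with determinant $1$ because $\xi^Td=0$. On $U_4$ it moves each row by at most $6r$. Apply Lemma 4.1 to the events $\{\mathcal M_Q(P)\ge j\}\cap U_4$ and sum over $j\ge1$. We obtain

$$\mathbb E\big[\mathcal M_Q(P)\,1_{U_4}\big]\le100\,\mathbb E\,\mathcal M_Q(TP).$$

Average this inequality over $(\xi,\beta)$ and sum over $Q$. For each fixed $P$, Lemmas 3.1 and 3.2 bound the resulting sum. By (4.1),

$$\mathbb E\,\mathcal N\lesssim n^2\epsilon^{-k}\,n^{5k/2}(\epsilon/\gamma)^{k/2}\lesssim n^{2+23k/4}\,m^{11k/4}\,\sigma^{-3k/2}.$$

Since $k\ge1$, the theorem follows. □

Increasing transformations of the components do not change the weakly efficient points. So Theorem 2.2 gives the following.

**Corollary 4.1** *Under the assumptions of Theorem 2.2, with $C=\Re^s_+$ and $X=B$, the bound of Theorem 4.1 holds with $c$ depending only on $s$ and $\vartheta$.*

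**Remark 4.1** Affine functions satisfying (A2) have a smaller exponent. Their gradient cone is constant, so a single $d$ and a single set $Z$ serve for all points. Let $\pi$ be the orthogonal projection on the span of $Z-Z$. For the pairs of Step 1, (3.2) shows that the points $z-\pi x$ have mutual distances at least $2\sqrt\gamma$. They lie in a bounded set of dimension at most $k$, so there are $O(\gamma^{-k/2})$ of them. By (4.1), $\mathbb E\,\mathcal N$ is at most a polynomial in $n,m$ times $\sigma^{-(s-1)}$.

**Remark 4.2** The second inequality in (A2) cannot be omitted. For $F(x)=(x_1,-x_1)$ and the Paretian cone, every feasible point is efficient. A cube keeps its $3^n$ faces, with high probability, when $\sigma$ is a suitable negative power of $n$.

**Remark 4.3** Theorem 4.1 bounds the number of distinct faces, not the running time of a particular algorithm. We have not optimized the powers of $n$ and $m$; the linear bounds in [1, 6, 7] depend only logarithmically on $m$.

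## 5 Sharpness of the exponent

We now show that the exponent of Theorem 4.1 is attained by componentwise pseudolinear functions. In this section $C=\Re^s_+$, and constants depend only on $s$.

The construction has two parts. Oscillating level hyperplanes make about $\sigma^{-1}$ vertices of a cube efficient. Above each of them, a folded polyhedron contributes about $\sigma^{-1/2}$ edges. We use $k$ copies of this pair.

**Theorem 5.1** *For every sufficiently small $\sigma$ there exist*

- *integers $n\le m=O(\log(1/\sigma))$ and means $\bar\omega_i$ of norm at most $1$,*
- *a smooth componentwise pseudolinear function $F$ on $S=\{|x|<3\}$, satisfying (A1) and (A2) with $X=B$, $\rho=1$ and $\kappa$ depending only on $s$,*

*such that, with probability at least $1/2$,*

$$\mathcal N\ge c\,\big(\sigma\log^8(1/\sigma)\big)^{-3(s-1)/2}.$$

*The same holds if only efficient points are counted.*

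**Proof** We work in a variable $v$ with $|v|<3n$ and rescale at the end. Let $J\ge1$ be an integer and put $q=4^{-J}$.

*Step 1. The polyhedron.* The vector $v$ consists of a scalar $v_0$ and $k$ blocks. Each block consists of $x=(x_1,\dots,x_{2J})$ and $y=(y_0,\dots,y_J)$. The constraints are $v_0\ge0$ and, in each block,

$$-1\le x_i\le1\quad(1\le i\le2J),\qquad y_j\ge\pm\tfrac12y_{j-1}-4^{-j}\quad(1\le j\le J).$$

Thus $n=1+k(3J+1)$ and $m=1+6kJ$.

In each block choose $x^*\in\{-1,1\}^{2J}$ and $\chi\in\{-1,1\}^J$, and set

$$y_J^*=0,\qquad y_{j-1}^*=2\chi_j(y_j^*+4^{-j}).$$

Backward induction gives $|y_j^*|\le4^{-j}-q$ and $|y_{j-1}^*|\ge2q$. With $v_0^*=0$ we obtain $8^{kJ}$ feasible points $v^*$. The constraints active at $v^*$ are

$$v_0\ge0,\qquad-x_i^*x_i\ge-1,\qquad y_j-\tfrac12\chi_jy_{j-1}\ge-4^{-j},\tag{5.1}$$

and all the others have slack at least $2q$. Distinct points $v^*$ have distinct active sets.

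*Step 2. The objectives.* Put $w_i=2^{-i}(2J-i+1)/(2J)$. Then $w_i-\sum_{j>i}w_j\ge2^{-i}/(2J)$. So two sign vectors that differ in coordinate $i$ give values of $w^Tx$ at distance at least $2^{-i}/J$.

Hence there are smooth functions $\psi_i:\Re\to[-2^{-i},2^{-i}]$ with $|\psi_i'|\le4J$ such that, for every sign vector $x^*$,

$$\psi_i(t)=2^{-i}x_i^*\quad\text{when }|t-w^Tx^*|\le q/(8J).\tag{5.2}$$

Set

$$\alpha=\frac1{12n^3},\qquad\epsilon_1=\frac q{32J},\qquad\epsilon_2=\frac{\alpha\epsilon_1}{16J}.$$

In the variables of block $l$, define

$$\Phi_l(t,v)=t+v_0-w^Tx-\epsilon_1y_0-\alpha\sum_i\big(\psi_i(t)x_i-2^{-i}\big).$$

For $|v|<3n$ we have $1/2\le\partial_t\Phi_l\le3/2$. So $\Phi_l(\cdot,v)$ has a unique zero $t_l(v)$, which depends smoothly on $v$. Put

$$F_l=-t_l\quad(1\le l\le k),\qquad F_s=v_0+\sum_{\text{blocks}}\Big(w^Tx+\epsilon_1y_0+\epsilon_2\sum_{j=1}^J(J-j+1)y_j\Big).$$

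Write $G_l=\nabla_v\Phi_l(t_l(v),v)$, so that $\nabla F_l=G_l/\partial_t\Phi_l$. The function $\Phi_l$ is affine in $v$ and increasing in $t$. Therefore $F_l(v')-F_l(v)$ has the sign of

$$\Phi_l(t_l(v),v')=G_l^T(v'-v),$$

and $F_l$ is pseudolinear. All $s$ gradients are bounded in terms of $s$, and their $v_0$-components are at least $2/3$. This gives (A2).

*Step 3. Perturbed feasible points.* Suppose that each coefficient and each right side changes by at most $\Delta\le c_3\epsilon_2/n$, where $c_3$ is a small constant. Fix $v^*$.

Take (5.1) as equations, and add $y_0=y_0^*$ in each block. This is a square triangular system whose inverse has $\infty$-norm at most $2$. Its perturbed version therefore has a solution $v$ with

$$\|v-v^*\|_\infty\le4(n+1)\Delta\le\epsilon_1/3.$$

The remaining constraints are strict at $v$.

Moreover $|\Phi_l(w^Tx^*,v)|\le2\epsilon_1$, so $|t_l(v)-w^Tx^*|\le4\epsilon_1=q/(8J)$. By (5.2), the nonzero components of $G_l$ at $v$ are $1$ in $v_0$, $-w_i-\alpha2^{-i}x_i^*$ in $x_i$, and $-\epsilon_1$ in $y_0$.

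*Step 4. Multipliers.* Let $\bar A$ and $A$ be the matrices of (5.1) before and after the perturbation. For a vector $f$ with $\|f\|_\infty\le\epsilon_2/4$, consider the system

$$\nabla F_s+\sum_l(1+\mu_l)G_l=\bar A^T\lambda+f.\tag{5.3}$$

Write $\lambda_0,\lambda_i',\lambda_j$ for the multipliers of the three kinds of constraints in (5.1), and put $\lambda_{J+1}=0$. In block $l$, the system reads

$$\begin{aligned}
\lambda_j&=\epsilon_2(J-j+1)+\tfrac12\chi_{j+1}\lambda_{j+1}-f_{y_j}\qquad(1\le j\le J),\\
\epsilon_1\mu_l&=\tfrac12\chi_1\lambda_1-f_{y_0},\\
\lambda_i'&=(1+\mu_l)\alpha2^{-i}+x_i^*(\mu_lw_i+f_{x_i}).
\end{aligned}$$

The remaining equation is $\lambda_0=1+\sum_l(1+\mu_l)-f_{v_0}$. So there is a unique solution, and it is affine in $f$.

Backward induction gives $0<\lambda_j\le2\epsilon_2(J-j+1)$. It follows that $|\mu_l|\le\alpha/8$, and then

$$\lambda_i'\ge\tfrac34\alpha2^{-i}-\tfrac14\epsilon_2>0.$$

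All components of $\lambda$ lie in $]0,2s]$.

For small $c_3$, the continuous map $f\mapsto(A-\bar A)^T\lambda(f)$ thus sends the box $\|f\|_\infty\le\epsilon_2/4$ into itself. By Brouwer's theorem it has a fixed point. There (5.3) says that a combination of the $s$ gradients, with positive weights, equals $A^T\lambda$ with $\lambda>0$.

If a feasible point $v'$ dominated $v$, pseudolinearity would make this combination negative on $v'-v$. But $\lambda^TA(v'-v)\ge0$. So $v$ is efficient, and $8^{kJ}$ distinct faces have an efficient point in their relative interior.

*Step 5. Scaling.* Use $v/n$ as the variable and $F/n$ as the objective, which leaves the gradients unchanged. The points just found now lie in $B$. Divide the constraints by $2$, so that their rows have norm at most $1$.

The event $U_3$ has probability at least $1/2$. On it we may take $\Delta=6n\sqrt N\sigma=O(J^2\sigma)$. Since $\epsilon_2/n$ has order $4^{-J}J^{-6}$, Step 3 applies whenever $4^JJ^8\sigma$ is below a small constant.

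Take the largest such $J$. Then $J=O(\log(1/\sigma))$, and $8^{kJ}=(4^J)^{3k/2}$ gives the stated bound. □

Since $n$ and $m$ are logarithmic in $1/\sigma$ in this construction, we obtain the following.

**Corollary 5.1** *For the Paretian cone, the exponent $3(s-1)/2$ in Theorem 4.1 cannot be replaced by a smaller one, whatever polynomial in $n$ and $m$ is allowed as a factor.*

The last example shows that Theorem 4.1 fails without pseudolinearity, even for smooth functions satisfying (A1) and (A2).

**Example 5.1** Let $s=2$, let $J$ be large, and keep $q,w,\epsilon_1$ as above. The variables are $v_0$, $x\in\Re^{2J}$ and $y=(y_0,\dots,y_{2J})$, so that $n=4J+2$. The constraints are

$$v_0\ge0,\qquad|x_i|\le1,\qquad y_j\ge\pm y_{j-1}-2^{-j}\quad(1\le j\le2J),\qquad y_{2J}\ge0.$$

The conditions $v_0=y_{2J}=0$, $x_i=\pm1$ and $y_{j-1}=\pm(y_j+2^{-j})$ define $q^{-2}$ vertices $v^*$. At each of them the inactive constraints have slack at least $2q$, and the inverse of the active matrix has entries $0,\pm1$.

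The coordinate $y_0^*$ is an odd multiple of $q$, and each $y_j^*$ is a $1$-Lipschitz function of it. Hence, with $\ell_0=w^Tx+\epsilon_1y_0$, two distinct vertices satisfy

$$|\ell_0(v^*)-\ell_0(v^{**})|\ge\epsilon_1\|v^*-v^{**}\|_\infty\ge2\epsilon_1q.\tag{5.4}$$

To each $v^*$ attach the cylinder $V=\{v:|(x,y)-(x^*,y^*)|\le q/4\}$. Let $h^*$ be $\epsilon_1$ times the sum of the slacks of the constraints active at $v^*$, other than $v_0\ge0$. Radial cutoffs give smooth functions $\ell,h$ of $(x,y)$, with gradients bounded by an absolute constant, such that:

- $\ell=\ell_0(v^*)$ and $h\ge h^*$ on $V$;
- $h=h^*$ on the cylinder of half the radius;
- $h=q$ outside all the cylinders.

Then $F=(v_0+h+\ell,\ v_0+h-\ell)$ satisfies (A2) on $|v|<3n$. A point $v'$ can dominate $v$ only if

$$(v_0+h)(v')+|\ell(v')-\ell(v)|\le(v_0+h)(v).\tag{5.5}$$

Perturb each datum by at most $\Delta\le\epsilon_1/n^4$. Each $v^*$ moves by $O(n^2\Delta)$ in the $\infty$-norm to a vertex $v$. This vertex minimizes $v_0+h^*$ on $P$, because the multipliers $(1,\epsilon_1,\dots,\epsilon_1)$ change by $O(n^2\Delta)$. So no point of its own cylinder dominates $v$.

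The first constraint becomes $v_0\ge\phi(x,y)$, where $\phi$ is affine with coefficients $O(\Delta)$. Thus the minimum of $v_0+h$ on $P\cap V$ is $\phi(x^*,y^*)+o(\epsilon_1q)$. For two cylinders these minima differ by $o(\epsilon_1)\|v^*-v^{**}\|_\infty$, so (5.4) excludes (5.5). Outside the cylinders, $v_0+h\ge q-O(n^2\Delta)$, which also excludes it.

All $q^{-2}$ vertices are therefore efficient. After the scaling of Step 5, the expected number of efficient vertices is at least $\sigma^{-2}$ divided by a power of $\log(1/\sigma)$.
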